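\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{gap}{Welfare-gap theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Ads}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\PIIF}{\mathrm{PIIF}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{One Bystander Suffices:\\ A Short Proof of the Welfare Gap for Preference-Informed Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the cost of individual fairness (IF) when several tasks compete for a single slot. Kim, Korolova, Rothblum and Yona [ITCS 2020] introduced \emph{preference-informed individual fairness} (PIIF). They proved that with $n$ tasks it can achieve $n-\varepsilon$ times the welfare of any IF policy, even if each task's similarity metric is the difference in utilities. Their proof estimates geometric sums over a nested population of exponential size.

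We give a proof of a few lines, with no estimate and no limit. It uses $n$ individuals who each value one task, and one \emph{bystander} who values none. The bystander forces all of them to receive the same allocation, so the ratio is exactly $n$. Both the ratio and the number of individuals are optimal. We also reprove the optimization theorem of Kim \emph{et al.}\ without auxiliary variables.
\end{abstract}

\section{Introduction}

An advertising platform must choose which of many ads each user sees. \emph{Individual fairness} (IF), due to Dwork \emph{et al.}~\cite{DHPRZ}, limits how differently it may treat users who are close in a given metric. In the multiple-task version of Dwork and Ilvento~\cite{DI}, each ad has a metric of its own. Kim, Korolova, Rothblum and Yona~\cite{KKRY} observed that these constraints can deny users the outcomes they want. Their relaxation, \emph{preference-informed individual fairness} (PIIF), always allows everyone to receive a favorite outcome.

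\paragraph{The cost of ignoring preferences.}
It is easy to make IF expensive by declaring users with different tastes to be identical. The strongest separation in~\cite{KKRY} needs no such mismatch between metrics and tastes. Write $\X$ for the individuals, $\Ads$ for the tasks, and $u_i(c)$ for the utility of ad $c$ to individual $i$. Let $\W^*$ be the optimal social welfare and $\W^*(\Pi^\IF)$ the optimum under multiple-task IF.

\begin{gap}[{\cite[Section 5.1]{KKRY}}]
Given $\Ads$ and $\varepsilon>0$, a large enough population admits instances in which $d_c(i,j)=|u_i(c)-u_j(c)|$ for all tasks $c$, and yet
\[
\W^*/\W^*(\Pi^\IF)\ \ge\ |\Ads|-\varepsilon .
\]
\end{gap}

We take this to be the main theorem of~\cite{KKRY}, and our goal is to simplify its proof.

Three users already show the idea. Suppose that each sees either a job ad or a toy ad. Alice values only the job ad, Bob values only the toy ad, and Carol values neither. Alice and Carol agree about toys, so IF shows them the toy ad equally often. They see the job ad the rest of the time, so they see that equally often too. By the same reasoning, Bob is treated exactly like Carol. Thus Alice and Bob get the same allocation, although they disagree about both ads.

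\subsection{This Work: Comparing Everyone to a Bystander}

The example rests on one fact, which holds for any number of ads.

\begin{center}
\emph{Two probability distributions cannot differ in exactly one coordinate.}
\end{center}

The construction in~\cite{KKRY} uses the fairness constraints between people who \emph{want} the same ad. So does the shorter ``jack-of-all-trades'' example of Chawla, Ilvento and Jagadeesan~\cite{CIJ}. On that approach someone must want several ads. That person's utility dilutes the gap, and must be made negligible by a choice of population sizes and a limit.

We use the constraints between people who \emph{do not want} the same ad. The person who links the tasks then contributes no utility, and there is no error term to control. Figure~\ref{fig:compare} summarizes the difference.

\begin{figure}[ht]
\centering
\small
\begin{tabular}{llll}
\toprule
Construction & Individuals & Utilities & Welfare ratio\\
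\midrule
Nested groups \cite{KKRY} & at least $t^n$ & $0,1,t,\dots,t^{n-1}$ & tends to $n$ as $t\to\infty$\\
Jack-of-all-trades, after \cite{CIJ} & $mn+1$ & $0,1$ & tends to $n$ as $m\to\infty$\\
Small distances, after \cite{CIJ} & $n$ & $0,\delta$ & tends to $n$ as $\delta\to0$\\
Bystander (this work) & $n+1$ & $0,1$ & equals $n$\\
\bottomrule
\end{tabular}
\caption{Proofs of the welfare gap for $n$ tasks. The middle rows are adaptations, explained in Section~\ref{sec:related}.}
\label{fig:compare}
\end{figure}

\subsection{Our Contributions}

Our main contribution is the proof of Theorem~\ref{thm:gap}, which uses only the definitions. It establishes the welfare-gap theorem in the model of~\cite{KKRY}, with $\varepsilon=0$, binary utilities, and any population size above $|\Ads|$. We then check that no instance has a larger ratio and that no smaller population attains this one.

The principal algorithmic result of~\cite{KKRY} is that the PIIF constraints form a polytope for two classes of preferences. We include an independent proof (Theorem~\ref{thm:opt}). Here the original argument is already short, and the saving is in the resulting program, whose only variables are the policy itself.

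\paragraph{Organization.}
Section~\ref{sec:gap} sets up the model and proves the welfare gap. Section~\ref{sec:opt} treats optimization and is not needed for the gap. Section~\ref{sec:discuss} compares our proofs with earlier ones and examines the modeling assumptions.

\section{Welfare under Multiple-Task IF and PIIF}
\label{sec:gap}

\paragraph{Preliminaries.}
We use the model of~\cite[Section 5]{KKRY}. The set $\X$ is finite and $\Ads=\{1,\dots,n\}$. An \emph{allocation} is a probability distribution $p\in\Delta(\Ads)$, and a \emph{policy} is a map $\pi:\X\to\Delta(\Ads)$. Individual $i$ has utilities $u_i(c)\ge0$. Write $\ip{f}{p}=\sum_c f(c)p_c$. In this section, $p\succeq_i q$ means $\ip{u_i}{p}\ge\ip{u_i}{q}$. The \emph{social welfare} of a policy is
\[
\W(\pi)=\sum_{i\in\X}\ip{u_i}{\pi(i)}.
\]
Its optimum over a set of policies $\Pi$ is $\W^*(\Pi)$, and its optimum over all policies is $\W^*$.

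Each task $c$ has a pseudometric $d_c$ on $\X$. Probabilities are compared by a divergence $D(x,y)\ge0$ that vanishes exactly when $x=y$. The proof in~\cite{KKRY} takes $D(x,y)=|x-y|$.

\begin{definition}[Multiple-task IF \cite{DI} and PIIF \cite{KKRY}]
A policy $\pi$ belongs to $\Pi^\IF$ if
\[
D(\pi(i)_c,\pi(j)_c)\le d_c(i,j)\qquad\text{for all } i,j\in\X \text{ and } c\in\Ads .
\]
It belongs to $\Pi^\PIIF$ if each ordered pair $i\ne j$ has an allocation $p^{i;j}$ such that $\pi(i)\succeq_i p^{i;j}$ and $D(p^{i;j}_c,\pi(j)_c)\le d_c(i,j)$ for all $c$.
\end{definition}

Constant policies are IF, so $\Pi^\IF$ is nonempty. A policy that shows everyone a favorite ad is PIIF, as witnessed by $p^{i;j}=\pi(j)$. Hence $\W^*(\Pi^\PIIF)=\W^*$. We call an instance \emph{aligned} if $d_c(i,j)=|u_i(c)-u_j(c)|$ for all $i,j,c$.

\subsection{The gap equals the number of tasks}

\begin{theorem}
\label{thm:gap}
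For all integers $N>n\ge1$, there is an aligned instance with $n$ tasks, $N$ individuals and utilities in $\{0,1\}$ for which
\[
\frac{\W^*}{\W^*(\Pi^\IF)}=n .
\]
\end{theorem}

\begin{proof}
Let $\X=\{0,1,\dots,N-1\}$. Set $u_i(c)=1$ if $i=c$ and $u_i(c)=0$ otherwise, and take the aligned metrics. Showing ad $i$ to individual $i$, for $1\le i\le n$, gives $\W^*=n$.

Let $\pi$ be IF and let $1\le i\le n$. For every task $c\ne i$ we have $d_c(i,0)=0$, and so $\pi(i)_c=\pi(0)_c$. Both allocations sum to one, so $\pi(i)_i=\pi(0)_i$ as well. Therefore
\[
\W(\pi)=\sum_{i=1}^n\pi(i)_i=\sum_{i=1}^n\pi(0)_i=1. \qedhere
\]
\end{proof}

This proves the welfare-gap theorem for all $\varepsilon$ at once. The statement in~\cite{KKRY} asks for a distribution over instances, and the point mass on this instance serves.

\paragraph{Optimality of the construction.}
As noted in~\cite{KKRY}, the ratio is never above $n$. We recall the reason, and show that the extra individual is needed for equality.

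\begin{proposition}
Let $n\ge2$ and $D(x,y)=|x-y|$. Every aligned instance with $\W^*>0$ satisfies $\W^*/\W^*(\Pi^\IF)\le n$, and equality requires $|\X|\ge n+1$.
\end{proposition}

\begin{proof}
Showing ad $c$ to everyone is IF and has welfare $U_c=\sum_i u_i(c)$. Thus
\[
\W^*=\sum_i\max_c u_i(c)\le\sum_c U_c\le n\,\W^*(\Pi^\IF).
\]
Suppose that equality holds throughout. Then nobody values more than one ad, and every $U_c$ equals $a:=\W^*(\Pi^\IF)>0$. If $|\X|\le n$, it follows that $|\X|=n$ and, after relabeling, $u_i(c)=a\cdot\mathbf 1[i=c]$. With $\lambda=\min(a,1)$, the policy $\pi(i)_c=\lambda\mathbf 1[i=c]+(1-\lambda)/n$ is then IF. Its welfare is $a(1+(n-1)\lambda)>a$, a contradiction.
\end{proof}

\section{Optimization without Auxiliary Variables}
\label{sec:opt}

We now turn to the single-task setting, with one metric $d:\X\times\X\to[0,1]$ and the total variation distance $D_{\mathrm{tv}}(p,q)=\frac12\|p-q\|_1$. Here $\pi$ is PIIF if each ordered pair $i\ne j$ has a \emph{witness}: an allocation $p$ with $D_{\mathrm{tv}}(p,\pi(j))\le d(i,j)$ and $\pi(i)\succeq_i p$. The program in~\cite[Section 4.2]{KKRY} has variables for all the witnesses and for the absolute values in $D_{\mathrm{tv}}$. Both kinds can be dropped.

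\subsection{Preferences as linear tests}

Each of the two preference classes in~\cite{KKRY} is determined by a utility function $u_i$ on $\Ads$, and has the form
\[
p\succeq_i q\iff \ip{f}{p}\ge\ip{f}{q}\ \text{ for all } f\in F_i .
\]
For \emph{expected utility}, $F_i$ contains only $u_i-\min u_i$. For \emph{stochastic domination}, it consists of the indicators $\mathbf 1[u_i\ge x]$, where $x$ ranges over the values of $u_i$ above the minimum. In both cases, every $f\in F_i$ is a nondecreasing function of $u_i$ that vanishes on $i$'s worst outcomes. Also, at most $n-1$ pairs $(f,t)$ consist of a test $f\in F_i$ and a positive value $t$ of $f$.

\subsection{The PIIF polytope}

\begin{theorem}
\label{thm:opt}
Suppose each individual's preferences belong to one of the two classes. A policy $\pi$ is PIIF if and only if
\begin{equation}
\label{eq:test}
\ip{f}{\pi(i)}\ \ge\ \ip{\min(f,t)}{\pi(j)}-t\,d(i,j)
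\qquad\text{for all } i\ne j,\ f\in F_i,\ t\in f(\Ads).
\end{equation}
Thus the PIIF policies form a convex polytope in $\R^{|\X||\Ads|}$, cut out of $\Delta(\Ads)^\X$ by at most $|\Ads|-1$ linear inequalities per ordered pair.
\end{theorem}

\begin{proof}
Fix $i\neq j$, and put $q=\pi(j)$ and $\delta=d(i,j)$. Suppose $p$ is a witness. Since $\min(f,t)$ takes values in $[0,t]$,
\[
\ip{f}{\pi(i)}\ge\ip{f}{p}\ge\ip{\min(f,t)}{p}\ge\ip{\min(f,t)}{q}-t\delta .
\]

For the converse, remove mass $\delta$ from $q$, working down from $i$'s best outcome, and let $c^*$ be the outcome at which the removal stops. This writes $q=r+s$, where $u_i\ge u_i(c^*)$ on the support of the removed part $r$, and $u_i\le u_i(c^*)$ on the support of the remainder $s$. Obtain $p$ from $s$ by adding mass $\delta$ to one of $i$'s worst outcomes. Then $D_{\mathrm{tv}}(p,q)\le\delta$. For $f\in F_i$ and $t=f(c^*)$,
\[
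\ip{\min(f,t)}{q}-t\delta=\ip{f}{s}=\ip{f}{p}.
\]
So \eqref{eq:test} gives $\pi(i)\succeq_i p$, and $p$ is a witness. The count follows because the inequalities with $t=0$ always hold.
\end{proof}

In particular, minimizing a convex objective under PIIF is a convex program with polynomially many explicit linear constraints.

\section{Discussion}
\label{sec:discuss}

We close by placing the proofs among earlier arguments and checking how the gap depends on the model.

\subsection{Further related works}
\label{sec:related}

The welfare-gap theorem is due to Kim \emph{et al.}~\cite{KKRY}, whose nested construction builds on a composition example of Dwork and Ilvento~\cite{DI}. Users who each value a single outcome also appear in the single-task gap of~\cite[Section 3]{KKRY}, where the metric is set to zero to force a constant policy. Our observation is that one bystander has the same effect under the aligned metrics.

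The closest other work is that of Chawla, Ilvento and Jagadeesan~\cite{CIJ}. Two of their examples, stated for advertisers' bids, can be adapted to prove the welfare-gap theorem. These are the simplest earlier routes that we know.

First, their Example~5.1 compares $n$ specialists to one jack-of-all-trades, who is qualified for every ad. The device of comparing all specialists to one user with one slot is theirs. With aligned binary utilities, that user earns $1$ under every policy, and the ratio is $(n+1)/2$. Taking $m$ copies of each specialist raises it to $(mn+1)/(m+1)$, and one then lets $m$ grow. We replace the user who values everything by one who values nothing. With $D(x,y)=|x-y|$, the constraint on which their argument relies becomes vacuous, since $d_i(i,0)=1$. The other $n-1$ tasks supply the equality instead, and the copies and the limit are no longer needed.

Second, their Example~4.1 has $n$ users at mutual distance $\delta$, each favored by a different advertiser. Set the high and low bids to $\delta$ and $0$, and read them as utilities. The aligned metrics are then at most $\delta$, so their bound gives a ratio of at least $n/(1+(n-1)\delta)$. This route also reaches $n$ only in the limit.

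The mass-moving step in Theorem~\ref{thm:opt} is the standard way to optimize an expectation over a total variation ball; see Kuhn, Shafiee and Wiesemann~\cite[Proposition~6.13]{KSW} and De Bock~\cite[Theorem~1]{DB}. We only apply it to PIIF. When all distances are $0$ or $1$, condition~\eqref{eq:test} reduces to envy-freeness among individuals at distance zero, a case recorded by Karni, Rothblum and Yona~\cite{KRY}.

\subsection{Revisiting the assumptions behind the proof}

Two features of the proof of Theorem~\ref{thm:gap} deserve comment. The bound $n-\varepsilon$ survives the removal of either one. Below we take $N=n+1$ and $D(x,y)=|x-y|$.

The first is that the bystander has no utility at all. Adding $\eta>0$ to every utility leaves the metrics unchanged and adds $N\eta$ to the welfare of every policy. All utilities are then positive, and the ratio $(n+N\eta)/(1+N\eta)$ tends to $n$ as $\eta\to0$.

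The second is that every slot is filled. This is part of the definition of a policy in~\cite{KKRY}, and our exact identity depends on it. The models of~\cite{DI,CIJ} allow $\sum_c\pi(i)_c\le1$, and the argument of~\cite{KKRY} applies there too. To cover this variant, multiply our utilities by $\delta\in(0,1]$, in the spirit of~\cite[Example~4.1]{CIJ}. Now $d_i(i,0)=\delta$, so every IF policy satisfies
\[
\W(\pi)=\delta\sum_{i=1}^n\pi(i)_i\le\delta\sum_{i=1}^n\bigl(\pi(0)_i+\delta\bigr)\le\delta(1+n\delta).
\]
As $\W^*=n\delta$, the ratio is at least $n/(1+n\delta)\ge n-n^2\delta$. Any $\delta\le\varepsilon/n^2$ gives the bound $n-\varepsilon$, still with $n+1$ individuals.

\end{document}
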